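# Covert Communication Over a Bosonic MAC with an Entangled Helper That Does Not Know the Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two transmitters and a helper on a phase-insensitive bosonic Gaussian multiple-access channel (MAC) whose parameters are known to all parties. All three emit vacuum when there is no communication, and the helper never learns the messages. We show that entanglement shared in advance among the three can raise the covert throughput of $n$ channel uses from $O(\sqrt n\log n)$ to linear in $n$. Under any positive, finite photon budget, a transmitter has a positive covert rate if and only if an explicit channel parameter $\gamma$ exceeds one. Above this threshold, the receiver needs no key and heterodyne detection suffices. At or below it, even entanglement that includes the receiver gives rate zero. If $\gamma$ is finite, then common randomness, secret keys, and separate entanglement between each sender and the receiver give only $O(\sqrt n\log n)$. When the warden is blind to exactly one input mode and the receiver's channel is pure loss, we find each transmitter's covert classical and quantum capacities in closed form.

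## I. Introduction

A communication is covert if a warden cannot tell it from silence. Over most classical channels, $n$ uses carry only $O(\sqrt n)$ covert bits [2]–[4], and the same holds for generic MACs [5]. Known ways around this square-root law include (i) a jammer that is active even when no message is sent [6], and (ii) a random channel state known to the transmitter [7]. Both exploit a disturbance that the warden already expects.

The square-root law also governs the thermal bosonic channel, the standard model of an optical link, for bits [8] and for entanglement generation [11]. Entanglement between transmitter and receiver improves it only to $\sqrt n\log n$ [9]. That order is also achievable on the bosonic MAC [10], where entanglement between the senders was left aside. Positive rates are known for quantum channels whose state is entangled with the transmitter [13], and for channels with a mixed innocent input [14].

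ZivariFard, Chou, and Wang [1] obtained positive covert rates on a quantum MAC from a helper that knows the messages. This was extended to general message sets and to a bosonic example in [12]. The assumption is costly. Delivering the messages to the helper already requires a hidden link of positive rate, and an unknown quantum message cannot be copied to a helper at all.

In this paper, we show that entanglement can replace the helper's knowledge of the messages, and we determine exactly when it yields a positive rate on phase-insensitive Gaussian MACs. The helper is silent in the no-communication mode. During communication, it only emits its share of a state prepared in advance. Our results are as follows.

- Transmitter $t$ has a positive covert rate if and only if the parameter $\gamma_t$ in (6) exceeds one (Theorem 1). Any finite number of modes and any thermal noise are allowed.
- If $\gamma_t$ is finite, entanglement with the other senders is necessary. Without it, the throughput is $O(\sqrt n\log n)$ (Theorem 2).
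- For a pure-loss receiver and a warden blind to exactly one mode, each transmitter's classical and quantum covert capacities have closed forms (Theorem 3).

The schemes require exact knowledge of the warden's gain matrix, consume entanglement at a positive rate, and assume that the helper knows when a block is sent. We do not determine the whole two-user region. For $\gamma_t\le1$ and entangled senders, we bound the throughput only by $o(n)$.

Our scheme reconciles two requirements. To cancel the signal at the warden, the helper must emit an attenuated replica of it. By no-signaling, the state of this replica cannot depend on the message. We meet both with a wiretap code whose eavesdropper is *the helper's own channel input*, so that vacuum fluctuations hide the message in the replica. The transmitter then prepares the joint codeword locally, by Uhlmann's theorem. This last step is the quantum Gel'fand–Pinsker encoder of Dupuis [15] and of Anshu, Hayashi, and Warsi [16]; covertness in that setting was studied in [13]. The sharp threshold comes from superposing vacuum with a large Fock state.

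Among works without a covertness constraint, [19] and [20] show that entangled transmitters can enlarge the capacity region of a classical MAC. Non-Gaussian inputs improve the positivity region of bosonic quantum capacity in [21]. Our capacity calculation uses thermal-state extremality, as in [22], and concavity of entropy in transmissivity, from [23].

*Notation:* Logarithms are natural. We write $S$ for von Neumann entropy, $h$ for binary entropy, $g(x)=(x+1)\log(x+1)-x\log x$, and $[x]^+=\max\{x,0\}$. The maximally mixed state is $\pi$, and $G^+$ is the pseudoinverse of $G$.

## II. Problem Statement

### A. Channel Model

For a column $a$ of annihilation operators, let $\chi_\rho(\xi)=e^{\|\xi\|^2/2}\operatorname{Tr}[\rho\, e^{a^\dagger\xi-\xi^\dagger a}]$. For matrices $K,N$ with $N\succeq0$ and $KK^\dagger\preceq\mathbb I+N$, the phase-insensitive Gaussian channel $\Phi_{K,N}$ is defined by [24]

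$$\chi_{\Phi_{K,N}(\rho)}(\xi)=\chi_\rho(K^\dagger\xi)\,e^{-\xi^\dagger N\xi}.\tag{1}$$

It multiplies amplitudes by $K$ and adds thermal noise $N$. From (1),

$$\Phi_{K',N'}\circ\Phi_{K,N}=\Phi_{K'K,\;K'NK'^\dagger+N'}.\tag{2}$$

The pure-loss channel $\mathcal L_x=\Phi_{\sqrt x,0}$ has complementary channel $\mathcal L_{1-x}$. For a column vector $u$, the channel $\Phi_{u,0}$ is $\mathcal L_{\|u\|^2}$ followed by an isometry.

Sender $t\in\{1,2,3\}$ controls a finite set $A_t$ of modes in each channel use. Senders 1 and 2 are the transmitters, and Sender 3 is the helper. The channel is memoryless. Its marginal from $A=A_1A_2A_3$ to the receiver $B$ is $\Phi_{H,N_B}$, and its marginal to the warden $E$ is $\Phi_{G,N_E}$. The innocent input is vacuum, which gives the warden a state $\rho_0$.

Let the columns of $V$ and $W$ be orthonormal bases of $\ker G$ and $(\ker G)^\perp$. We call $V^\dagger a$ the *null modes*, denoted $C$, and $W^\dagger a$ the *exposed modes*. For a fixed transmitter $t$, let $\bar A$ denote the modes of the other two senders. Let $T_t$ be the matrix that deletes the coordinates of $A_t$.

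A state of $C$ is always sent with the exposed modes in vacuum. By (2), it reaches $B$, $\bar A$, and $E$ through

$$\Phi_{HV,N_B},\qquad \Phi_{T_tV,0},\qquad \Phi_{0,N_E},\tag{3}$$

respectively. The last channel always outputs $\rho_0$.

### B. Codes

**Definition 1.** A code of length $n$ consists of:

- message sets $\mathcal M_1,\mathcal M_2$, with independent uniform messages $M_1,M_2$;
- a state $\Psi_{F_0F_1F_2F_3}$, independent of the messages and inaccessible to the warden, where the receiver holds $F_0$ and Sender $t$ holds $F_t$;
- for $t\in\{1,2\}$ and each $m_t\in\mathcal M_t$, an encoding channel $F_t\to A_t^n$;
- one encoding channel $F_3\to A_3^n$, which depends on neither message;
- a decoding measurement on $B^nF_0$.

The code is *keyless* if $F_0$ is trivial. It is *1-separable* if $F_0=F_0'F_0''$ and $\Psi$ is a mixture of products $\Psi^z_{F_1F_0'}\otimes\Psi^z_{F_2F_3F_0''}$. We define 2-separable codes in the same way. Separable codes allow unlimited common randomness, secret keys, and separate entanglement between each sender and the receiver.

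**Definition 2.** Fix $0<P<\infty$. Let $\rho_{A^n}$ and $\tau_{E^n}$ be the channel input and the warden's state, averaged over the messages. A sequence of codes is *admissible* if its average error probability $P_e$ tends to zero and

$$\delta_n\triangleq\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0,\tag{4}$$

$$\text{the mean total photon number of }\rho_{A^n}\text{ is at most }nP.\tag{5}$$

The covert capacity $\mathsf C_t$ is the supremum of $\liminf_n\frac1n\log|\mathcal M_t|$ over admissible keyless sequences.

The covert quantum capacity $\mathsf Q_t$ is defined likewise. Transmitter $t$ encodes a system maximally entangled with a reference $R$, and the other senders have no messages. The receiver must recover the maximally entangled state from $B^n$ with fidelity tending to one, subject to (4) and (5). The rate is $\frac1n\log\dim R$.

## III. Main Results

### A. One-Shot Results

The following form of the encoder of [15], [16] holds for any quantum MAC.

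**Lemma 1.** Let $\{\omega^m\}$ be states of $A_t\bar A$, each of which gives the warden the innocent state and is decoded with error at most $\epsilon$. Suppose that $\|\omega^m_{\bar A}-\sigma\|_1\le\delta$ for all $m$ and one state $\sigma$. Then there is a keyless code, in which only Transmitter $t$ knows $m$, whose channel input is within $2\sqrt\delta$ of $\omega^m$ in trace norm. For every $m$, its error is at most $\epsilon+\sqrt\delta$ and the warden's state is within $2\sqrt\delta$ of the innocent state.

Lemma 1 is proved in Section IV-A.

### B. Asymptotic Results

Let $\tilde H=(\mathbb I+N_B)^{-1/2}H$, which is a contraction, and define

$$\gamma_t\triangleq\sup\left\{\frac{\|\tilde Hv\|^2}{\|T_tv\|^2}:\ v\in\ker G,\ Hv\ne0\right\},\tag{6}$$

with $\sup\emptyset=0$ and $x/0=\infty$. For a beam $v$ that the warden cannot see, the ratio compares the receiver's heterodyne signal-to-noise ratio with the power that the other senders contribute. We have $\gamma_t=\infty$ exactly when Transmitter $t$ can reach the receiver with such a beam on its own.

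**Theorem 1 (Threshold for a Positive Rate).** Let $t\in\{1,2\}$.

1. If $\gamma_t>1$, then $\mathsf C_t>0$. A positive rate is achieved by keyless codes with heterodyne detection, and (4) holds for every message separately.
2. If $\gamma_t\le1$, then every admissible sequence, keyless or not, has $\log|\mathcal M_t|=o(n)$.

Both transmitters can have positive rates together if and only if $\min\{\gamma_1,\gamma_2\}>1$.

Theorem 1 is proved in Section IV.

**Theorem 2 (Necessity of Entanglement Between Senders).** If $\gamma_t<\infty$, then every admissible sequence of $t$-separable codes has $\log|\mathcal M_t|=O(\sqrt n\log n)$. This holds even without (5).

Theorem 2 is proved in Section VII.

**Corollary 1 (Single-Mode Terminals).** Let $H=(h_1,h_2,h_3)$ and $G=(e_1,e_2,e_3)$ with $e_t\neq0$. Then $t$-separable codes carry $O(\sqrt n\log n)$ covert nats from Transmitter $t$, whereas $\mathsf C_t>0$ if and only if

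$$\sum_{s\ne t}|h_se_t-h_te_s|^2>(1+N_B)|e_t|^2.$$

This follows by substituting $v_t=-\sum_{s\ne t}e_sv_s/e_t$ in (6). For example, if the helper's light never reaches the receiver, it suffices that $|h_t|^2|e_3|^2>(1+N_B)|e_t|^2$. The warden's noise plays no role.

**Theorem 3 (Capacities).** For every channel of Section II,

$$\mathsf C_t=\sup_{k\ge1}\ \sup\ \frac1k\big[I(U;B^k)-I(U;\bar A^k)\big],\tag{7}$$

where the inner supremum is over finite ensembles $\{p(u),\omega^u_{C^k}\}$ of mean photon number at most $kP$.

Suppose in addition that $N_B=0$ and that $\ker G$ is spanned by one unit vector $v$. Put

$$\eta=\|Hv\|^2,\quad\theta=\|T_tv\|^2,\quad\theta_*=\min\{\theta,1-\theta\},\quad g_x=g(xP),\quad f_x=g_x-g_{1-x}.$$

If $\eta\le\theta$, then $\mathsf C_t=\mathsf Q_t=0$. If $\eta>\theta$, then

$$\mathsf C_t=g_\eta-g_\theta+[\,g_{\theta_*}-g_{1-\eta}\,]^+,\tag{8}$$

$$\mathsf Q_t=\Big[\min\Big\{f_\eta,\ \tfrac12(f_\eta-f_\theta)\Big\}\Big]^+.\tag{9}$$

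Theorem 3 is proved in Section VIII.

**Corollary 2 (Beam Splitter).** Let Transmitter 2 have no modes and let $0<\kappa<1$. Let the receiver and the warden observe $\sqrt\kappa\,a_1+\sqrt{1-\kappa}\,a_3$ and $-\sqrt{1-\kappa}\,a_1+\sqrt\kappa\,a_3$, respectively. Then 1-separable codes have rate zero, whereas

$$\mathsf C_1=g(P)-[\,g((1-\kappa)P)-g(\kappa P)\,]^+.$$

This is (8) with $\eta=1$ and $\theta=1-\kappa$. For $\kappa\ge1/2$, the covert capacity equals the capacity of a noiseless mode with no warden.

**Corollary 3 (Comparison with an Informed Helper).** Let $\ker G$ be spanned by a unit vector $v$, and let the receiver have one mode with any noise $N_B$. If all senders know $M_t$, its covert capacity is $\mathsf C_{\rm inf}=g(|Hv|^2P+N_B)-g(N_B)$. Moreover, with $\theta=\|T_tv\|^2$,

$$\mathsf C_{\rm inf}-g(\theta P)\le\mathsf C_t\le\mathsf C_{\rm inf}.$$

Corollary 3 is proved in Section VIII-D. Thus knowledge of the message is worth little when the helper needs little power to cancel the signal.

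**Remark.** If $\gamma_t<\infty$, a keyless code with $\delta_n=0$ conveys nothing about $M_t$. Indeed, equality of the warden's mean photon numbers forces the exposed modes into vacuum. Also, $HV=KT_tV$ for some matrix $K$. By (1) and (3), the receiver's state is then determined by the state of $\bar A^n$, which does not depend on $M_t$. The vanishing slack in (4) is therefore essential.

## IV. Proof of Theorem 1

### A. Codebook Generation and Encoding

*Proof of Lemma 1.* The senders share a purification of $\sigma$. Transmitter $t$ holds the purifying system, and the other senders emit their parts of $\bar A$. The root fidelity between $\sigma$ and $\omega^m_{\bar A}$ is at least $1-\delta/2$. By Uhlmann's theorem, an isometry on the purifying system produces a vector with at least this overlap with a purification of $\omega^m$. The trace norm of their difference is at most $2\sqrt{1-(1-\delta/2)^2}\le2\sqrt\delta$. Transmitter $t$ applies this isometry and emits $A_t$. The remaining claims follow from monotonicity of the trace norm. ∎

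**Lemma 2.** For every ensemble allowed in (7), every nonnegative rate below $\frac1k[I(U;B^k)-I(U;\bar A^k)]$ is achieved by admissible keyless codes that are covert for each message. The same holds with $B^k$ replaced by the outcome of a fixed measurement, which the receiver then uses.

*Proof.* Truncate the states $\omega^u$ to at most $J$ photons, replacing the removed part by vacuum. Mix in a little more vacuum, so that the mean photon number is strictly below $kP$. The receiver truncates its output too, or quantizes its measurement outcome. These changes lose arbitrarily little rate, because entropy is continuous under an energy bound and mutual information is lower semicontinuous. All systems are now finite-dimensional.

We use the direct part of the wiretap theorem [17], [18]. For $0\le r<I(U;B^k)-I(U;\bar A^k)$, it provides codewords $u(m,l)$ of length $n'$, with $m$ ranging over $\lceil e^{n'r}\rceil$ values, whose empirical distributions converge uniformly to $p$. Let $\omega^m$ be the uniform mixture over $l$ of the corresponding product states. Then $m$ is decoded with vanishing maximal error, and

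$$\max_m\big\|\omega^m_{\bar A^{kn'}}-\sigma^{\otimes n'}\big\|_1\to0,\qquad\sigma=\sum_up(u)\,\omega^u_{\bar A^k}.$$

By (3), each $\omega^m$ gives the warden exactly $\rho_0^{\otimes kn'}$. Lemma 1 now gives reliability and covertness.

The encoder can be chosen within the truncated spaces, so each block of $k$ uses holds at most $2J$ photons. The actual and ideal mean photon numbers therefore differ by $o(n')$, and (5) holds for large $n'$. Other blocklengths are reached by padding with vacuum. ∎

### B. Choice of Signal States

Suppose that $\gamma_t>1$. Choose a unit vector $v\in\ker G$ with

$$1\ge\eta\triangleq\|\tilde Hv\|^2>\theta\triangleq\|T_tv\|^2.$$

We use only the mode $c=v^\dagger a$. For an integer $j\ge1$ and a uniform sign $U\in\{+1,-1\}$, send

$$|\psi_U\rangle=\sqrt{1-\lambda}\,|0\rangle+U\sqrt\lambda\,|j\rangle,\qquad\lambda=4^{-j}.\tag{10}$$

The mean photon number $j4^{-j}$ is below $P$ for large $j$.

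*Information in $\bar A$.* Up to an isometry, $\bar A$ is in the state $\sigma_U=\mathcal L_\theta(\psi_U)$. Since $\mathcal L_\theta(|j\rangle\langle0|)=\theta^{j/2}|j\rangle\langle0|$, the two states differ only in the signs of their $(0,j)$ and $(j,0)$ entries. Their average is therefore the pinching of either one by $\{|j\rangle\langle j|,\mathbb I-|j\rangle\langle j|\}$.

The first projector has probability $q=\lambda\theta^j$. By the Araki–Lieb inequality, applied to the isometric extension of the pinching, the pinching raises entropy by at most $h(q)\le q\log(e/q)$. Hence

$$I(U;\bar A)\le\lambda\theta^j\big(1+j\log(4/\theta)\big),\tag{11}$$

where the right side is read as zero if $\theta=0$.

*Information at the receiver.* The receiver heterodynes all its modes, obtains a vector $y$, and keeps

$$Y=\eta^{-1/2}\,v^\dagger H^\dagger(\mathbb I+N_B)^{-1}y.$$

Heterodyning multiplies the characteristic function (1) by $e^{-\|\xi\|^2}$. Consequently, for scalar $\xi$,

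$$\mathbb E\big[e^{\bar Y\xi-\bar\xi Y}\mid U\big]=\chi_{\psi_U}(\sqrt\eta\,\xi)\,e^{-|\xi|^2}.$$

Comparing coefficients gives

$$\mathbb E[Y^j\mid U]=\eta^{j/2}\langle c^j\rangle=U\sqrt{\eta^j\lambda(1-\lambda)\,j!},$$

$$\mathbb E|Y|^{2j}=\sum_{l=0}^j\binom jl^2(j-l)!\,\eta^l\langle c^{\dagger l}c^l\rangle=j!\Big(1+\lambda\sum_{l=1}^j\binom jl^2\eta^l\Big)\le2\,j!.$$

The last step uses $\sum_l\binom jl^2\le4^j$. Therefore

$$I(U;Y)\overset{(a)}\ge\frac12\,\mathbb E\big[\mathbb E[U|Y]^2\big]\overset{(b)}\ge\frac{|\mathbb E[UY^j]|^2}{2\,\mathbb E|Y|^{2j}}\ge\frac{\lambda\eta^j}{8},\tag{12}$$

where

- $(a)$ is Pinsker's inequality for the posterior of $U$;
- $(b)$ is the Cauchy–Schwarz inequality.

Since $\eta>\theta$, the bound (12) exceeds (11) for large $j$. Lemma 2 proves the first claim. If both $\gamma_1$ and $\gamma_2$ exceed one, time sharing with independent shared states gives two positive rates.

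### C. Converse

Let $\Pi_\nu$ project onto states with at most $\nu$ photons in the exposed modes of the whole block.

**Lemma 3.** There is a constant $c_0$, depending only on the channel, such that for all $n$, all inputs $\rho_{A^n}$, and all $\ell\ge1$,

$$\operatorname{Tr}\big[\rho_{A^n}(\mathbb I-\Pi_{\ell\sqrt n})\big]\le\delta_n+c_0/\ell.$$

**Lemma 4.** Let $\rho_{RFA^n}$ be a sequence of states satisfying (4) and (5), with $R$ finite-dimensional. Let $\omega$ be obtained from $\rho$ by resetting all exposed modes to vacuum. If $X$ is the output of a fixed channel $\Phi_{K,N}$ on $A$, then

$$\big|I(R;X^nF)_\rho-I(R;X^nF)_\omega\big|=o(n).$$

Lemmas 3 and 4 are proved in Sections V and VI.

For any admissible sequence,

$$\begin{aligned}(1-P_e)\log|\mathcal M_t|-\log2&\overset{(a)}\le I(M_t;B^nF_0)_\rho\\&\overset{(b)}=I(M_t;B^nF_0)_\rho-I(M_t;\bar A^nF_0)_\rho\\&\overset{(c)}\le I(M_t;B^nF_0)_\omega-I(M_t;\bar A^nF_0)_\omega+o(n),\end{aligned}\tag{13}$$

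where

- $(a)$ follows from Fano's inequality and data processing;
- $(b)$ holds because the state of $\bar A^nF_0$ does not depend on $M_t$;
- $(c)$ is Lemma 4, applied to $\Phi_{H,N_B}$ and to $\Phi_{T_t,0}$.

If $\gamma_t\le1$, then $\|\tilde HVx\|\le\|T_tVx\|$ for all $x$. Hence $\tilde HV=KT_tV$ for a contraction $K$. Put $K'=(\mathbb I+N_B)^{1/2}K$. Then $K'K'^\dagger\preceq\mathbb I+N_B$, so $\Phi_{K',N_B}$ is a channel, and (2) gives

$$\Phi_{HV,N_B}=\Phi_{K',N_B}\circ\Phi_{T_tV,0}.\tag{14}$$

By data processing, the difference in the last line of (13) is nonpositive. Thus $\log|\mathcal M_t|=o(n)$. ∎

## V. Proof of Lemma 3

Let $d$ be the number of exposed modes per use. The claim is trivial if $d=0$. Otherwise put $K=\sqrt\kappa\,W^\dagger G^+$, with $\kappa\in(0,1]$ so small that $\|K\|\le1$ and $KN_EK^\dagger\preceq\mathbb I$.

The warden applies $\Phi_{K,\,\mathbb I-KN_EK^\dagger}$ to each output. By (2), the overall channel is $\Phi_{\sqrt\kappa W^\dagger,\mathbb I}$, so each exposed mode passes independently through $\Phi_{\sqrt\kappa,1}$. The warden then counts the total number $Z$ of photons.

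By phase covariance, the law of $Z$ depends only on the joint photon-number distribution of the exposed modes. By (1), a mode with $k$ input photons gives a count with mean $1+\kappa k$ and variance $2+(3\kappa-\kappa^2)k$. Given input photon numbers with total $k$, the count $Z$ thus has mean $nd+\kappa k$ and variance at most $2nd+3k$.

The warden raises an alarm if $Z>nd+\kappa\ell\sqrt n/2$. By Chebyshev's inequality, the false-alarm probability is at most $8d/(\kappa\ell)^2$. Given $k>\ell\sqrt n$, the probability of no alarm is at most

$$\frac{4(2nd+3k)}{\kappa^2k^2}\le\frac{8d+12}{\kappa^2\ell}.$$

The alarm probabilities under the two hypotheses differ by at most $\delta_n$. The lemma follows with $c_0=(16d+12)/\kappa^2$. ∎

## VI. Proof of Lemma 4

Our bound will not depend on $F$. By truncating $F$ and passing to the limit, we may take it to be finite-dimensional, so that all entropies are finite.

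Let $p_i$ be the probability that the exposed modes of use $i$ are not in vacuum. Lemma 3 with $\ell=n^{1/4}$ gives

$$\bar p\triangleq\frac1n\sum_ip_i\le\delta_n+(1+c_0)n^{-1/4}\to0.$$

Following the telescoping method of [25], we reset one use at a time. The $i$th reset fixes the part of the state in which those modes are in vacuum. By the gentle measurement lemma, it therefore changes the state by at most $4\sqrt{p_i}$ in trace norm.

Let $Y_i$ consist of $F$ and all outputs except $X_i$. The $i$th reset does not change the state of $RY_i$, and

$$I(R;X^nF)=I(R;Y_i)+S(X_i|Y_i)-S(X_i|RY_i).\tag{15}$$

Let $E_i$ be the mean input photon number of use $i$, so that $\sum_iE_i\le nP$. Before and after the reset, $X_i$ has mean photon number at most $c(1+E_i)$, for a constant $c$.

Fix $\Lambda>0$, and call $i$ *regular* if $E_i\le\Lambda$ and $p_i\le\sqrt{\bar p}$. By [26, Lemma 17], $S(X|Y)$ is uniformly continuous on states in which $X$ has a fixed number of modes and bounded mean photon number, with a modulus independent of $Y$. The regular uses therefore change (15) by $o(n)$ in total.

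The other uses form a fraction $\beta\le P/\Lambda+\sqrt{\bar p}$ of the block. If $X$ has $d_X$ modes, then $|S(X_i|\,\cdot\,)|\le S(X_i)\le d_X\,g(c(1+E_i))$. By concavity of $g$, these uses contribute at most

$$4d_X\,n\beta\,g\big(c(1+P)/\beta\big).$$

Divide by $n$, let $n\to\infty$, and then let $\Lambda\to\infty$. ∎

## VII. Proof of Theorem 2

Take $t=1$, and let $G_1$ consist of the columns of $G$ belonging to $A_1$. Since $\gamma_1<\infty$, the modes of $A_1$ in $\ker G_1$ reach neither output. We discard them and assume that $G_1$ is injective. If no mode remains, there is nothing to prove.

We will show that many codewords lie close to one subspace of dimension $e^{O(\sqrt n\log n)}$.

### A. Reduction to Product States

Put $\epsilon=1/100$. By Lemma 3, there is a constant $\ell\ge1$ such that, for $\nu=\ell\sqrt n$ and large $n$,

$$P_e+\operatorname{Tr}[\rho_{A^n}(\mathbb I-\Pi_\nu)]\le\epsilon^2/2.$$

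The left side is an average over $z$, $m_2$, and $m_1$. Fix $z$ and $m_2$ for which the average over $m_1$ obeys the same bound.

The state for $m_1=m$ now has a product purification $\psi_m\otimes\phi$. The first factor contains $A_1^nF_0'$, and the second contains $\bar A^nF_0''$. Neither $\phi$ nor the marginal $\sigma_{F_0'}$ of $\psi_m$ depends on $m$.

At least half of the messages are *good*, meaning that their error is at most $\epsilon^2$ and $\|(\mathbb I-\Pi_\nu)\psi_m\otimes\phi\|\le\epsilon$. For good $m$, apply $\Pi_\nu$ and a sufficiently high cutoff on the total input photon number. These projections commute and give a vector $\zeta_m$ of bounded photon number with

$$\Pi_\nu\zeta_m=\zeta_m,\qquad\|\zeta_m\|\le1,\qquad\|\zeta_m-\psi_m\otimes\phi\|\le2\epsilon.\tag{16}$$

For the rest of this section, rescale $G$ so that $\|G\|\le1$. Stack the operators $Ga$ of the $n$ uses into a column $X+Y$, where $X$ acts on $A_1^n$ and $Y$ on $\bar A^n$. For such columns, write $\|X\psi\|^2=\sum_l\|X_l\psi\|^2$. Since $G^\dagger G\preceq WW^\dagger$,

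$$\|(X+Y)\zeta_m\|\le\sqrt\nu.\tag{17}$$

We need one further inequality. Let $\phi'$ be a unit vector of bounded photon number in the second factor, and let $\beta$ be a column of scalars. With $\langle\phi'|$ denoting the partial inner product,

$$\|\langle\phi'|(Y-\beta)\zeta\|^2\le\big(1+\|(Y-\beta)\phi'\|^2\big)\|\zeta\|^2.\tag{18}$$

To see this, consider the Gram matrix of the vectors $(Y_l-\beta_l)^\dagger\phi'$. It is the sum of the commutator matrix $([Y_l,Y_{l'}^\dagger])\preceq\mathbb I$ and a positive semidefinite matrix of trace $\|(Y-\beta)\phi'\|^2$. This bounds its operator norm and gives (18).

### B. Localization of the Codewords

Fix one good message $m_0$. Write $\zeta_{m_0}=s\,\psi'\otimes\phi'+\zeta_\perp$, where the first term is a largest Schmidt term. This term is a best product approximation, so (16) gives

$$\|\zeta_\perp\|\le2\epsilon,\qquad s\ge1-4\epsilon,\qquad|\langle\phi'|\phi\rangle|^2\ge1-16\epsilon^2.$$

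Choose phases so that $\langle\phi'|\phi\rangle>0$. Let $\alpha=\langle\psi'|X|\psi'\rangle$ and $\beta=\langle\phi'|Y|\phi'\rangle$, and put

$$v_X=\|(X-\alpha)\psi'\|,\qquad v_Y=\|(Y-\beta)\phi'\|.$$

Since $\langle\phi'|\zeta_\perp=0$,

$$\langle\phi'|(X+Y)\zeta_{m_0}=s(X+\beta)\psi'+\langle\phi'|(Y-\beta)\zeta_\perp.$$

Also $v_X\le\|(X+\beta)\psi'\|$, because the mean minimizes this norm. Thus (17) and (18) give $sv_X\le\sqrt\nu+2\epsilon(1+v_Y)$. The same inequality holds with $X$ and $Y$ exchanged. Hence

$$(1-6\epsilon)\max\{v_X,v_Y\}\le\sqrt\nu+2\epsilon,$$

and in particular $v_Y^2\le2\nu$.

Now let $m$ be any good message, and put $u_m=\langle\phi'|\zeta_m$. By (16), $\|u_m-\psi_m\|\le2\epsilon+16\epsilon^2\le3\epsilon$. Moreover,

$$(X+\beta)u_m=\langle\phi'|(X+Y)\zeta_m-\langle\phi'|(Y-\beta)\zeta_m,$$

so (17) and (18) give

$$\|(X+\beta)u_m\|^2\le\big(\sqrt\nu+\sqrt{1+2\nu}\big)^2\le8\nu.\tag{19}$$

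The column $\beta$ is the same for all $m$.

Let $c_1>0$ be the least eigenvalue of $G_1^\dagger G_1$. Completing the square shows that $\sum_l(X_l+\beta_l)^\dagger(X_l+\beta_l)\succeq c_1\hat n$, where $\hat n$ is the photon-number operator of $A_1^n$ displaced by $-(\mathbb I\otimes G_1^+)\beta$. Let $\Gamma$ project onto $\hat n\le\nu'\triangleq8\nu/(c_1\epsilon^2)$. By (19) and Markov's inequality, $\|(\mathbb I-\Gamma)u_m\|\le\epsilon$. Therefore

$$\|(\mathbb I-\Gamma)\psi_m\|\le4\epsilon,\qquad D\triangleq\operatorname{rank}\Gamma\le(nd_1+1)^{\nu'},$$

where $d_1$ is the number of modes in $A_1$.

### C. Counting the Messages

If $\psi_m$ is replaced by the subnormalized vector $\Gamma\psi_m$, each good message still has success probability at least $1-\epsilon^2-8\epsilon\ge1/2$.

Every positive operator $O$ on $\mathbb C^D\otimes F$ satisfies $O\preceq D\,\mathbb I\otimes\operatorname{Tr}_{\mathbb C^D}O$. The marginal of $\Gamma\psi_m$ on $A_1^nF_0'$ is thus bounded by $D\,\Gamma\otimes\sigma_{F_0'}$. This operator has trace $D^2$ and does not depend on $m$. Since the decoding operators sum to the identity, the success probabilities sum to at most $D^2$. Hence $|\mathcal M_1|\le4D^2$, and $\log|\mathcal M_1|=O(\sqrt n\log n)$. ∎

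## VIII. Proof of Theorem 3

Lemma 2 gives the lower bound in (7). Inequality (13), with $F_0$ trivial and $U=M_t$, gives the upper bound.

Under the additional assumptions, the channels from $C$ to $B$ and $\bar A$ are $\mathcal L_\eta$ and $\mathcal L_\theta$, up to isometries. If $\eta\le\theta$, Theorem 1 gives $\mathsf C_t=0$.

### A. Entropy Inequalities

For a finite-energy state $\omega$ of $k$ modes, write $S_x(\omega)=S(\mathcal L_x^{\otimes k}(\omega))$. We use three facts.

**(E1)** For $x\ge y$, the function $S_x-S_y$ is concave in $\omega$. This is data processing for the Holevo information, since $\mathcal L_y$ is a degraded version of $\mathcal L_x$.

**(E2)** If $x\ge y$ and $\omega$ has mean photon number at most $kP$, then $(S_x-S_y)(\omega)\le k(g_x-g_y)$.

Indeed, let the mean be $kP'$. The relative entropy of $\mathcal L_x^{\otimes k}(\omega)$ from the thermal state with $xP'$ photons per mode is $kg(xP')-S_x(\omega)$. By data processing, it is nondecreasing in $x$. Finally, $g(xP')-g(yP')$ is nondecreasing in $P'$, because $x\log(1+1/(xP'))$ increases with $x$.

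**(E3)** For pure $\psi$, we have $S_x(\psi)=S_{1-x}(\psi)$, and $S_x(\psi)\ge S_y(\psi)$ whenever $y\le x\le1-y$ [23].

The equality holds because the two channels are complementary. For the inequality, split off three beams with power fractions $s$, $x-s$, and $s$. The entropy of any set of beams depends only on its total fraction. Strong subadditivity therefore gives $S_{x+s}+S_{x-s}\le2S_x$. A bounded midpoint-concave function is concave on $(0,1)$. Together with symmetry and $S_0=0$, this proves the claim.

### B. Classical Capacity

Let $\eta>\theta$.

*Converse.* Take an ensemble in (7) with average state $\bar\omega$, and decompose its members into pure states $\psi$. Then

$$\begin{aligned}I(U;B^k)-I(U;\bar A^k)&\overset{(a)}\le(S_\eta-S_\theta)(\bar\omega)+\mathbb E\,(S_\theta-S_\eta)(\psi)\\&\overset{(b)}\le k(g_\eta-g_\theta)+\mathbb E\,(S_{\theta_*}-S_{1-\eta})(\psi),\end{aligned}$$

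where $(a)$ follows from (E1), and $(b)$ from (E2) and (E3).

If $1-\eta\le\theta_*$, the last expectation is at most $k(g_{\theta_*}-g_{1-\eta})$ by (E1) and (E2). Otherwise $\theta_*=\theta<1-\eta<1-\theta$, and the expectation is nonpositive by (E3). This proves the upper bound in (8).

*Achievability.* Coherent states remain pure under loss. Finite coherent-state ensembles that satisfy the photon budget, and whose averages converge to the thermal state of mean $P$, therefore achieve $g_\eta-g_\theta$ in the limit.

For the remaining term, let $\tau$ be that thermal state, truncated to at most $J$ photons and renormalized. A beam splitter of transmissivity $\theta$ maps $\tau$ isometrically to a finite-dimensional bipartite state with marginal entropies $S_\theta(\tau)$ and $S_{1-\theta}(\tau)$.

Smolin, Verstraete, and Winter [27] proved that the regularized entanglement of assistance of such a state equals its smaller marginal entropy. Thus $\tau^{\otimes k}$ has a finite pure-state decomposition with

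$$\mathbb E\,S_\theta(\psi)\ge k\min\{S_\theta(\tau),S_{1-\theta}(\tau)\}-o(k).$$

For the same decomposition, concavity of entropy gives $\mathbb E\,S_\eta(\psi)=\mathbb E\,S_{1-\eta}(\psi)\le kS_{1-\eta}(\tau)$. Substitute these bounds in (7), let $k\to\infty$, and then let $J\to\infty$. This achieves $g_\eta-g_\theta+g_{\theta_*}-g_{1-\eta}$ and proves (8).

### C. Quantum Capacity

*Converse.* For an achievable rate $Q$, data processing and continuity of conditional entropy give $I(R;B^n)\ge2nQ-o(n)$. No-signaling gives $I(R;\bar A^n)=0$. By Lemma 4, the reset state $\omega_{RC^n}$ satisfies

$$2nQ\le I(R;B^n)_\omega-I(R;\bar A^n)_\omega+o(n),\tag{20}$$

$$nQ\le-S(R|B^n)_\omega+o(n).\tag{21}$$

If $\eta\le\theta$, then (20) and data processing give $Q=0$.

Let $\eta>\theta$, and let $L$ purify $\omega$. Data processing gives $I(L;B^n|R)\ge I(L;\bar A^n|R)$. The difference in (20) is therefore at most

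$$I(RL;B^n)-I(RL;\bar A^n)=(S_\eta-S_\theta+S_{1-\theta}-S_{1-\eta})(\omega_{C^n}).$$

By (E2), this is at most $n(f_\eta-f_\theta)$.

For (21), decompose $\omega_{RC^n}$ into pure states $\psi$. Concavity of conditional entropy gives

$$-S(R|B^n)_\omega\le\mathbb E\,(S_\eta-S_{1-\eta})(\psi_{C^n}).$$

If $\eta\ge1/2$, this is at most $nf_\eta$ by (E1) and (E2). If $\eta<1/2$, it is nonpositive because $\mathcal L_\eta$ is antidegradable. This proves the upper bound in (9).

*Achievability.* Let $0<Q<\min\{f_\eta,(f_\eta-f_\theta)/2\}$. Choose $r\ge0$, and then the cutoff $J$ in $\tau$, so that

$$Q+r<(S_\eta-S_{1-\eta})(\tau),\qquad Q-r<(S_{1-\theta}-S_\theta)(\tau).\tag{22}$$

Let $\varphi_{DC}$ purify $\tau$, and let $B_c$ be the complementary output of the receiver's channel. The right sides in (22) are $S(D|B_c)$ and $S(D|\bar A)$.

Apply a Haar-random unitary to $D^n$ in $\varphi^{\otimes n}$. Project onto a fixed subspace $RL$, with $\dim R=\lceil e^{nQ}\rceil$ and $\dim L=\lceil e^{nr}\rceil$. Multiply the resulting rank-one operator by $\dim D^n/\dim RL$, and call it $\omega_{RLC^n}$.

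We use the decoupling theorem [28, Theorem 3.1], together with the asymptotic equipartition property [29], in the following form. Let $\mathcal T_n$ be completely positive maps on $D^n$ whose Choi states have unit trace and min-entropy $h_n$ of the input conditioned on the output. Suppose that $S(D|X)_\varphi+\liminf h_n/n>0$. Then a Haar-random unitary followed by $\mathcal T_n$ takes $\varphi_{DX}^{\otimes n}$ to within vanishing expected trace norm of $\mathcal T_n(\pi)\otimes\varphi_X^{\otimes n}$.

For the rescaled projection, $h_n/n\to-(Q+r)$. If $L$ is also traced out, then $h_n/n\to r-Q$. By (22), in probability,

$$\big\|\omega_{RLB_c^n}-\pi_{RL}\otimes\varphi_{B_c}^{\otimes n}\big\|_1\to0,\qquad\big\|\omega_{R\bar A^n}-\pi_R\otimes\varphi_{\bar A}^{\otimes n}\big\|_1\to0.\tag{23}$$

Also $\mathbb E\,\omega_{C^n}=\tau^{\otimes n}$, and $\tau$ has mean photon number strictly below $P$. By Markov's inequality, for some $P'<P$ the mean photon number of $\omega$ is at most $nP'$ with probability bounded away from zero. Fix unitaries for which this bound and (23) both hold. Normalize $\omega$, whose trace tends to one.

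By the first limit in (23) and Uhlmann's theorem, the receiver can recover from $B^n$ a system maximally entangled with $R$, up to vanishing error.

Let the senders share a purification of $\varphi_{\bar A}^{\otimes n}$, as in Lemma 1. Together with its message, Transmitter $t$ holds the purifying system of $\pi_R\otimes\varphi_{\bar A}^{\otimes n}$. By the second limit in (23) and Uhlmann's theorem, it can prepare $\omega$ locally with vanishing error. Conditions (4) and (5) follow as in Lemma 2. This proves (9). ∎

### D. Proof of Corollary 3

By [30], the Holevo information of $k$ uses of $\Phi_{Hv,N_B}$ under the photon budget $kP$ is at most $k\mathsf C_{\rm inf}$, and Gaussian coherent-state ensembles attain this value. A coherent state in the mode $v$ is a product across the senders, so informed senders can prepare it. Fano's inequality and Lemma 4 give the matching converse, which also bounds $\mathsf C_t$. Finally, finite approximations of the same ensemble have $I(U;\bar A)\le g(\theta P)$, so (7) gives the lower bound on $\mathsf C_t$. ∎
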